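\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bx}{\bm{x}_{\rm min}}
\newcommand{\by}{\bm{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\pr}{{\rm PR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The lowest eigenvector of a deformed GOE matrix:\\ A random-field approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint law of all $N$ components of the lowest eigenvector $\bx$ of a GOE matrix with arbitrary constants $h_i$ added to its diagonal. The replica method predicts the variances $q_i$ of the components and their Bose-Einstein-like condensation, but not their joint law. We compare $\bx$ with a spherical model in which the random matrix is replaced by a Gaussian random field. For every $N$ and $h$, the law of $\bx$ dominates half the law of the ground state of that model plus half the law of its metastable state. If one site carries the condensate and an explicit gap parameter is large, $\bx$ is therefore a fair choice between the two states, up to a total variation error exponentially small in that parameter. If instead the effective degeneracy $\cN=\sum_i(q_i/\max_jq_j)^{3/2}$ is large, the ground state alone describes $\bx$, with total variation error at most $C\cN^{-1/6}$ for a universal $C$. For every $h$, the participation ratio has, in probability, the order predicted by the replica method. For a power-law distribution of the $h_i$, we deduce the critical exponents of the participation ratio, the shape of its jump, and Gaussian and non-Gaussian limit laws for the condensate fraction.
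\end{abstract}

\section{Introduction}

This paper concerns the eigenvector $\bx$ of the smallest eigenvalue of $J+\diag(h_1,\dots,h_N)$, where $J$ belongs to the Gaussian orthogonal ensemble (GOE). Using replicas, Ikeda~\cite{ikeda} found that the mean square of the $i$-th component is $q_i=(h_i+\mu_*)^{-2}$, where the constant $\mu_*$ is fixed by the normalization and plays the role of a chemical potential. When the normalization cannot be met by the bulk of the sites, the eigenvector condenses like an ideal Bose gas; see also Franz \textit{et al.}~\cite{franz}. The calculation requires each value of $h_i$ to be repeated many times, and it obtains the participation ratio by assuming that the components are Gaussian.

A Bose gas is not specified by its mean occupations: different ensembles share them and have different fluctuations. We therefore ask \emph{which ensemble the eigenvector belongs to}, that is, what the joint law of all its components is. The obvious candidates are independent Gaussians of variances $q_i$, either rescaled to the correct norm or conditioned on it. We show that both are wrong, already when the $h_i$ take two values. In the two regimes that we solve, the answer is
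\begin{equation}\label{eq:answer}
 x_i=\frac{g_i}{h_i+\mu},
\end{equation}
where the $g_i$ are independent standard Gaussians and $\mu$ is chosen \emph{for each sample} so that $\sum_ix_i^2=N$. When many sites compete for the lowest level, $\mu$ is the largest root of this equation. When a single, sufficiently isolated site is condensed, $\mu$ is chosen by a fair coin between the two largest roots. The second of these violates the condition $\mu+\min_ih_i\geq0$ of the replica solution and describes a metastable state. Both statements hold in total variation, with error bounds valid at finite $N$.

Earlier rigorous work describes a few components or overlaps at a time, often for more general matrix entries than ours. Lee and Schnelli~\cite{leeschnelli} proved partial localization for power-law distributions of the $h_i$ at a fixed supercritical coupling. They obtained the limiting condensate fraction, and upper bounds on the other components with a loss of a small power of $N$. Capitaine and Donati-Martin~\cite{cdm} found the fluctuations of the overlap with a spike at a fixed distance from the other levels. Bao and Wang~\cite{baowang} and Bao, Wang and Zhu~\cite{bwz} found the law of this overlap for critical perturbations of finite rank. Finitely many components of bulk eigenvectors are known to be asymptotically Gaussian under regularity assumptions on the deformation~\cite{benigni,marcinekyau}. We know of no earlier description of the whole eigenvector in total variation for a deformation of full rank. Our bounds need no limiting distribution of the $h_i$, no bound on their size, and no regularity of the spectral edge.

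Several ingredients are borrowed. Replacing a Gaussian matrix by a Gaussian field is the idea behind the Slepian and Gordon comparisons~\cite{gordon,toh}. Those compare optimal values, and locate optimizers through them. Here we compare the densities of the optimizers directly, using the Kac--Rice formula, which was applied to quadratic energies on the sphere by Fyodorov and Le Doussal~\cite{fld}. The resulting density of an eigenvector is also known as partial diagonalization, and Osman~\cite{osman} used it to replace finitely many components by Gaussians. The main new step is a monotonicity property of a truncated determinant (Lemma~\ref{lem:mono}). It is a one-sided version of the cancellation that underlies the formula for the mean Euler characteristic of a Gaussian field~\cite{adlertaylor}.

Section~\ref{sec:model} introduces the matrix and the random-field model. Section~\ref{sec:theory} states and proves three general theorems. Section~\ref{sec:results} applies them to the distributions of $h_i$ considered in Ref.~\cite{ikeda}, and Sec.~\ref{sec:summary} discusses what remains open.

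\section{Model}\label{sec:model}

Let $N\geq2$, let $h_1\leq\dots\leq h_N$ be real numbers, and put
\begin{equation}
 W_{ij}=J_{ij}+h_i\delta_{ij}.
\end{equation}
The entries $J_{ij}=J_{ji}$, $i\leq j$, are independent centered Gaussians of variance $(1+\delta_{ij})/N$.\footnote{Ref.~\cite{ikeda} gives the diagonal entries variance $1/N$. The difference is subleading in the replica calculation. Our proofs use orthogonal invariance, and our theorems are for the GOE normalization. By the same invariance they apply to any real symmetric deformation, written in its eigenbasis.} We normalize $\bx=(x_1,\dots,x_N)$ by $\sum_ix_i^2=N$ and give it a uniformly random sign. Its participation ratio is $\pr=(N^{-1}\sum_ix_i^4)^{-1}$.

The replica profile is defined at finite $N$ by the unique $\mu_*>-h_1$ such that
\begin{equation}\label{eq:replica}
 q_i=\frac1{(h_i+\mu_*)^2},\qquad \frac1N\sum_{i=1}^Nq_i=1.
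\end{equation}
We define the effective degeneracy of the lowest level as
\begin{equation}
 \cN=\sum_{i=1}^N\left(\frac{q_i}{q_1}\right)^{3/2}.
\end{equation}
Jensen's inequality gives $\sum_iq_i^{3/2}\geq N$. Thus, if the value $h_1$ occurs $m$ times,
\begin{equation}\label{eq:Nlower}
 \cN\geq\max\{m,\ N(h_1+\mu_*)^3\}.
\end{equation}

The random-field model has the energy $\frac12\sum_ih_iy_i^2-\sum_ig_iy_i$ on the sphere $\sum_iy_i^2=N$, where the $g_i$ are independent standard Gaussians. Almost surely, its stationary points are
\begin{equation}\label{eq:secular}
 y_i=\frac{g_i}{h_i+\mu},\qquad \Sigma(\mu)\equiv\frac1N\sum_{i=1}^N\frac{g_i^2}{(h_i+\mu)^2}=1 .
\end{equation}
There is exactly one root $\mu^+>-h_1$. It gives the \emph{ground state} $\by^+$. On the interval $(-h_2,-h_1)$ the function $\Sigma$ is strictly convex, so it has at most one root $\mu^-$ with $\Sigma'(\mu^-)>0$. This root exists if and only if $\Sigma<1$ somewhere in the interval. It then gives the \emph{metastable state} $\by^-$, the non-global local minimum studied by Mart\'inez~\cite{martinez}. We let $\by$ be $\by^+$ or $\by^-$ according to an independent fair coin if $\by^-$ exists, and $\by=\by^+$ otherwise.

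\section{Theory}\label{sec:theory}

\subsection{Comparison with the random-field model}

We write $\tv$ for the total variation distance between the laws of two random vectors. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

\begin{theorem}\label{thm:exact}
For all $N$ and $h$, and every Borel set $B\subset\mathbb R^N$,
\begin{equation}\label{eq:dom}
 \Pb(\bx\in B)\geq\frac12\Pb(\by^+\in B)+\frac12\Pb(\by^-\text{ exists and }\by^-\in B).
\end{equation}
Consequently $\tv(\bx,\by)\leq\frac12\Pb(\by^-\text{ does not exist})$. In particular, if $h_1<h_2$ and $\rho_N\equiv1-N^{-1}\sum_{i\geq2}(h_i-h_1)^{-2}>0$, then
\begin{equation}\label{eq:exp}
 \tv(\bx,\by)\leq\exp\left[-\frac{N\rho_N^3(h_2-h_1)^2}{512}\right].
\end{equation}
\end{theorem}

When the metastable state is absent, Eq.~(\ref{eq:dom}) accounts for only half of the law of $\bx$. The next theorem shows that, for large $\cN$, the other half is nearly a copy of the first.

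\begin{theorem}\label{thm:tv}
For all $N$ and $h$, we have $\tv(\bx,\by^+)\leq C\cN^{-1/6}$.
\end{theorem}

By Eq.~(\ref{eq:Nlower}), this covers the whole regime of highly repeated levels considered in Ref.~\cite{ikeda}, uniformly across the transition and however slowly the multiplicity grows. The third theorem is less precise, but it remains informative when neither of the two errors above is small.

\begin{theorem}\label{thm:size}
For all $\beta,\delta>0$ there is a constant $C_{\beta,\delta}$ such that, for all $N$ and $h$ and all deterministic weights $w_i\geq0$ that are not all zero,
\begin{equation}
 \Pb\left(\frac1{C_{\beta,\delta}}\leq\frac{\sum_iw_i|x_i|^\beta}{\sum_iw_iq_i^{\beta/2}}\leq C_{\beta,\delta}\right)\geq1-\delta .
\end{equation}
\end{theorem}

Besides the Kac--Rice formula~\cite[Ch.~6]{aw}, we use two published results. Pr\'ekopa's theorem~\cite{prekopa} states that marginals of log-concave functions are log-concave. The inequalities of Laurent and Massart~\cite[Lemma~1]{lm} state that for $Z=\sum_iw_i(g_i^2-1)$ with $w_i\geq0$, and for $t>0$,
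\begin{equation}\label{eq:LM}
 \Pb(Z\geq2\|w\|_2\sqrt t+2\|w\|_\infty t)\leq e^{-t},\qquad
 \Pb(Z\leq-2\|w\|_2\sqrt t)\leq e^{-t}.
\end{equation}

\subsection{Densities of the minima}

We first scale $N$ out of the problem. Let $L=\diag(L_1,\dots,L_N)$, with
\[
 L_i=\sqrt N(h_i+\mu_*),\qquad b_i=\frac1{L_i}=\sqrt{\frac{q_i}N},
\]
and put $\chi=\sum_ib_i$, $\sigma=(\sum_ib_i^3)^{1/3}$ and $\eta=\cN^{-1/6}\leq1$. Then
\begin{equation}\label{eq:b}
 \sum_ib_i^2=1,\qquad \max_ib_i=b_1=\eta^2\sigma,\qquad \sum_ib_i^4\leq\eta^2\sigma^4 .
\end{equation}
We write $G$ for a GOE matrix with variances $1+\delta_{ij}$, and $\gamma$ for the standard Gaussian density, each in whatever dimension is needed. A scalar added to a matrix stands for a multiple of the identity. The vector $v=\bx/\sqrt N$ lies on the unit sphere $\Sp$ and is the lowest eigenvector of $L+G$, with $G=\sqrt NJ$. We write the corresponding eigenvalue as $\ell-\chi$. With $\zeta=\sqrt N(\mu-\mu_*)$, the stationary points of the random-field model correspond to the solutions $(v,\zeta)\in\Sp\times\mathbb R$ of $(L+\zeta)v=g$. We write $(v^\pm,\zeta^\pm)$ for those given by $\by^\pm$.

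For a symmetric matrix $A$, let $A_v$ be its compression to $v^\perp$. The eigenvalues of $A_v$ interlace those of $A$, and for invertible $A$,
\begin{equation}\label{eq:cramer}
 \det A_v=(\det A)\,v\cdot A^{-1}v .
\end{equation}
Define
\begin{equation}
 \phi(A)=\det A\ \mathbf 1\{A>0\},\qquad F(A)=\E\,\phi(A+u+G),
\end{equation}
where $u$ is a scalar standard Gaussian independent of $G$. Both functions equal $1$ on the empty matrix, and both depend only on the eigenvalues of $A$. The function $\phi$ is log-concave and locally Lipschitz.

\begin{lemma}\label{lem:dens}
(i) The expected number of solutions of $(L+\zeta)v=g$ with $L_v+\zeta>0$ has the density
\begin{equation}\label{eq:p0}
 p_0(v,\zeta)=\gamma((L+\zeta)v)\,\phi(L_v+\zeta)
\end{equation}
on $\Sp\times\mathbb R$. Its restriction to $\zeta>-L_1$ is the probability density of $(v^+,\zeta^+)$.

(ii) One can adjoin a random variable $\zeta$ to the lowest eigenpair of $L+G$ so that $(v,\zeta,\ell)$ has the probability density
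\begin{equation}\label{eq:p3}
 p(v,\zeta,\ell)=\tfrac12\,\gamma((L+\zeta)v)\,\gamma(\chi-\ell-\zeta)\,\E\,\phi(L_v+\chi-\ell+G).
\end{equation}
The marginal density of $(v,\zeta)$ is
\begin{equation}\label{eq:p2}
 p(v,\zeta)=\tfrac12\,\gamma((L+\zeta)v)\,F(L_v+\zeta).
\end{equation}
These statements hold for every diagonal $L$, whether or not Eq.~(\ref{eq:b}) holds.
\end{lemma}

\begin{proof}
The derivative of $(v,\zeta)\mapsto(L+\zeta)v$ sends a tangent vector $w\perp v$ to $(L+\zeta)w$, and sends $\partial_\zeta$ to $v$. Its Jacobian is therefore $|\det(L_v+\zeta)|$, and the area formula gives Eq.~(\ref{eq:p0}). There is almost surely exactly one solution with $\zeta>-L_1$, and it has $L_v+\zeta>0$.

For (ii), apply the Kac--Rice formula to the zeros of $(v,\lambda)\mapsto(L+G-\lambda)v$. At a zero the Jacobian is $|\det(L_v+G_v-\lambda)|$. Almost surely, the matrix $L_v+G_v-\lambda$ is positive definite at exactly two zeros, namely the lowest eigenpair with its two signs. For fixed $v$, the matrix $G_v$ is a GOE matrix independent of $Gv$. The vector $Gv$ is centered Gaussian with covariance $1+vv^t$, so it has the law of $g+uv$. The lowest eigenpair thus has the density
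\[
 \tfrac12\,\E\,\phi(L_v-\lambda+G)\int\gamma((L-\lambda-u)v)\,\gamma(u)\,du .
\]
Keep $u$ as an additional variable and substitute $\ell=\lambda+\chi$ and $\zeta=-\lambda-u$. This gives Eq.~(\ref{eq:p3}), and integration over $\ell$ gives Eq.~(\ref{eq:p2}).
\end{proof}

\subsection{A monotone determinant ratio}

Apart from the factor $1/2$, the densities (\ref{eq:p0}) and (\ref{eq:p2}) differ only by the replacement of $\phi$ with $F$. For $A>0$ we therefore put
\[
 r(A)=\frac{F(A)}{\det A}.
\]

\begin{lemma}\label{lem:mono}
The function $r$ is nonincreasing in each eigenvalue, and $r(A\oplus a)\geq r(A)\geq1$ for every $A>0$ and every scalar $a>0$. If $A'$ is obtained from $A>0$ by deleting one copy of its smallest eigenvalue, then for every unit vector $v$,
\begin{equation}\label{eq:sandwich}
 r(A')\leq r(A_v)\leq r(A).
\end{equation}
\end{lemma}

\begin{proof}
Put $X=A+u+G$. When we add one dimension, the GOE matrix acquires a standard Gaussian column $j$ and a centered diagonal entry $G_{00}$, both independent of $(u,X)$. By the Schur complement formula,
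\[
 F(A\oplus a)=\E[\phi(X)(a-Y)_+],\qquad Y=j\cdot X^{-1}j-u-G_{00},
\]
where $t_+=\max(t,0)$. The function $u\mapsto\phi(X)$ is locally Lipschitz. Its derivative is $\phi(X)\tr X^{-1}$ almost everywhere, and it grows at most polynomially. Gaussian integration by parts in $u$ gives
\[
 \E[\phi(X)Y]=\E[\phi(X)\tr X^{-1}]-\E[u\,\phi(X)]=0 .
\]
Since $(a-Y)_+=a-Y+(Y-a)_+$, it follows that
\begin{equation}
 r(A\oplus a)=r(A)+\frac{\E[\phi(X)(Y/a-1)_+]}{\det A}.
\end{equation}
The last term is nonnegative and nonincreasing in $a$. As $r$ is symmetric in the eigenvalues and equals $1$ on the empty matrix, the first assertions follow.

Let $a_1\leq\dots\leq a_d$ be the eigenvalues of $A$. The $i$-th eigenvalue of $A_v$ lies in $[a_i,a_{i+1}]$. Hence $r(a_2,\dots,a_d)\leq r(A_v)\leq r(a_1,\dots,a_{d-1})\leq r(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Lemma~\ref{lem:mono} gives $F\geq\phi$ on all symmetric matrices, so $p(v,\zeta)\geq p_0(v,\zeta)/2$ everywhere. The ground state is counted by $p_0$. To obtain Eq.~(\ref{eq:dom}), it remains to check that the metastable state is counted too. At $(v,\zeta)=(v^-,\zeta^-)$, the matrix $A=L+\zeta$ has one negative and $N-1$ positive eigenvalues. The condition $\Sigma'(\mu^-)>0$ says that $v\cdot A^{-1}v<0$, so $\det A_v>0$ by Eq.~(\ref{eq:cramer}). By interlacing, all eigenvalues of $A_v$ except possibly the smallest are positive. Hence $A_v>0$, as required.

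The laws of $\bx$ and $\by$ both dominate the measure on the right of Eq.~(\ref{eq:dom}). Its mass is $1-\frac12\Pb(\by^-\text{ does not exist})$, which proves the second assertion.

For the last assertion, write $\rho=\rho_N$, $d=h_2-h_1$ and $Z=N^{-1}\sum_{i\geq2}g_i^2(h_i-h_1)^{-2}$. Then $\E Z=1-\rho$, and the weights in $Z$ satisfy $\|w\|_2^2\leq\|w\|_\infty=1/(Nd^2)$. Eq.~(\ref{eq:LM}) gives $\Pb(Z>1-\rho/2)\leq e^{-N\rho^2d^2/64}$. Also $\Pb(g_1^2\geq N\rho^3d^2/256)\leq e^{-N\rho^3d^2/512}$. Outside these two events,
\[
 \Sigma\left(-h_1-\frac{\rho d}8\right)\leq\frac{64g_1^2}{N\rho^2d^2}+\frac Z{(1-\rho/8)^2}
 <\frac\rho4+\frac{1-\rho/2}{1-\rho/4}\leq1,
\]
so $\by^-$ exists. This proves Eq.~(\ref{eq:exp}).
\end{proof}

\subsection{The factor of two}

For $\zeta>-L_1$, Lemmas~\ref{lem:dens} and \ref{lem:mono} give
\begin{equation}\label{eq:ratio}
 \frac{p(v,\zeta)}{p_0(v,\zeta)}=\frac12r(L_v+\zeta)\leq\frac12r(L+\zeta).
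\end{equation}
The upper bound does not depend on $v$. We will show that $r(L+\zeta)\leq2+O(\eta)$ for typical $\zeta$, without evaluating $F$. The idea is to duplicate the lowest level. Let $\tilde L=L_1\oplus L$, give the new site an independent field $g_0$, and let $\tilde\zeta\geq\zeta^+$ be the multiplier of the random-field ground state for $\tilde L$. Deleting the smallest eigenvalue of $\tilde L$ returns $L$. The density (\ref{eq:p2}) for $\tilde L$ has mass at most $1$ on $\zeta>-L_1$, so the lower bound in Eq.~(\ref{eq:sandwich}) yields
\begin{equation}\label{eq:two}
 \E\,r(L+\tilde\zeta)\leq2 .
\end{equation}
To use this, we locate $\tilde\zeta$ and then show that $r(L+\zeta)$ varies slowly.

\begin{lemma}\label{lem:mult}
We have $\Pb(\zeta^+\geq0)\geq c$ and $\Pb(\tilde\zeta\leq0)\geq c$. Moreover,
\begin{align}
 \Pb(\sigma\tilde\zeta>t)&\leq20\eta^2/t^2 &&(0<t\leq1),\label{eq:m1}\\
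 \Pb(\sigma\zeta^+>t)&\leq8/t &&(t\geq1),\label{eq:m2}\\
 \Pb(\sigma\zeta^+<-t)&\leq e^{-t^2/(16\eta^2)} &&(0\leq t\leq1/2).\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
Any $Z=\sum_iw_i(g_i^2-1)$ satisfies $\E Z=0$ and $\E Z^4\leq15(\E Z^2)^2$. By H\"older's inequality, $\Pb(Z\geq0)$ and $\Pb(Z\leq0)$ are then both at least $1/60$. The event $\zeta^+\geq0$ is $\sum_ib_i^2(g_i^2-1)\geq0$. The event $\tilde\zeta\leq0$ occurs whenever $g_0^2+g_1^2\leq1$ and $\sum_{i\geq2}b_i^2(g_i^2-1)\leq0$. This proves the first two bounds.

Put $s=t/\sigma$. Since $b_i\leq\sigma$,
\[
 1-\sum_i(L_i+s)^{-2}\geq\sum_ib_i^2\frac{sb_i}{1+sb_i}\geq\frac{\sigma^2t}{1+t}.
\]
Let $Z_s=\sum_i(g_i^2-1)(L_i+s)^{-2}$. If $\tilde\zeta>s$, then $b_1^2g_0^2+Z_s>\sigma^2t/(1+t)$. The left side has second moment at most $5\eta^2\sigma^4$ by Eq.~(\ref{eq:b}), which gives Eq.~(\ref{eq:m1}). If $\zeta^+>s$, then $Z_s>\sigma^2t/(1+t)$. Since $\E Z_s^2\leq2\sum_ib_i^3/s=2\sigma^4/t$, this gives Eq.~(\ref{eq:m2}).

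Finally, for $t\leq1/2$ the weights $w_i=(L_i-s)^{-2}$ satisfy $w_i\leq4b_i^2$ and $\sum_iw_i\geq1+2t\sigma^2$. The event $\zeta^+<-s$ is $\sum_iw_ig_i^2<1$, so Eq.~(\ref{eq:m3}) follows from Eq.~(\ref{eq:LM}).
\end{proof}

In what follows, $A$ stands for $L$ or for any of its compressions $L_v$. Define
\[
 \pi_A(\ell)=\frac{\gamma(\chi-\ell)\,\E\,\phi(A+\chi-\ell+G)}{F(A)},\qquad
 \Psi_A(\zeta)=\log\frac{\det(A+\zeta)}{\det A}-\chi\zeta+\frac{\zeta^2}2 .
\]
The function $\pi_A$ is a probability density, and it is log-concave by Pr\'ekopa's theorem. The identity
\begin{equation}\label{eq:shift}
 \gamma(\chi-\ell-\zeta)=\gamma(\chi-\ell)\,e^{\zeta(\chi-\ell)-\zeta^2/2}
\end{equation}
gives its Laplace transform for $\zeta>-L_1$:
\begin{equation}\label{eq:laplace}
 \int e^{-\zeta\ell}\pi_A(\ell)\,d\ell=\frac{r(A+\zeta)}{r(A)}\,e^{\Psi_A(\zeta)} .
\end{equation}
Because $\sum_ib_i^2=1$, we have $\Psi_L(\zeta)=\sum_i[\log(1+b_i\zeta)-b_i\zeta+b_i^2\zeta^2/2]$. By Eq.~(\ref{eq:cramer}), $\Psi_{L_v}-\Psi_L$ is the logarithm of a weighted mean of the numbers $(1+b_i\zeta)^{-1}$. Therefore
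\begin{equation}\label{eq:Psi}
 |\Psi_A(\zeta)|\leq|\sigma\zeta|^3+2|\sigma\zeta|\qquad\text{if }b_1\zeta\geq-1/2 .
\end{equation}
We will twice use the following observation.
\begin{itemize}
\item[(LC)] If $t\mapsto\Pb(Z\geq t)$ is log-concave and $\Pb(|Z|\leq C)\geq c$, then $\Pb(Z\geq t)\leq C'e^{-c't}$ for $t\geq0$, where $c',C'>0$ depend only on $c$ and $C$.
\end{itemize}
Indeed, the tail at $C+1$ is at most $1-c$ times the tail at $-C$, and log-concavity maintains this rate of decay for larger $t$.

\begin{lemma}\label{lem:r}
There is a universal $c_0\in(0,1/2]$ such that:

(i) $r(L)\leq C$, and $\int_{|\ell|\leq C\sigma}\pi_A(\ell)\,d\ell\geq c$ for $A=L$ and for all $A=L_v$;

(ii) $|r(L+\zeta)-r(L)|\leq C\sigma|\zeta|$ whenever $\sigma|\zeta|\leq c_0$;

(iii) $r(L)\leq2+C\eta$.
\end{lemma}

\begin{proof}
(i) Monotonicity and Eq.~(\ref{eq:two}) give $r(L)\Pb(\tilde\zeta\leq0)\leq2$, so $r(L)\leq C$. Thus $1\leq r(A+\zeta)\leq r(A)\leq C$ for $\zeta\geq0$. By Eqs.~(\ref{eq:laplace}) and (\ref{eq:Psi}), the first two moments of $e^{-\ell/\sigma}$ under $\pi_A$ lie in $[c,C]$. The Paley--Zygmund and Markov inequalities then show that $e^{-\ell/\sigma}$ lies between two positive universal constants with probability at least $c$.

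(ii) Under $\pi_L$, the variable $\ell/\sigma$ has an exponential right tail by (i) and (LC). It has an exponential left tail because $e^{-\ell/\sigma}$ has bounded mean. Hence $\int e^{-\zeta\ell}\pi_L(\ell)\,d\ell=1+O(\sigma|\zeta|)$ for $\sigma|\zeta|\leq c_0$, if $c_0$ is small enough. Now use Eqs.~(\ref{eq:laplace}) and (\ref{eq:Psi}).

(iii) By (i), (ii) and monotonicity, $r(L+\zeta)\geq r(L)-C\min\{1,(\sigma\zeta)_+\}$ for all $\zeta>-L_1$. Inserting this in Eq.~(\ref{eq:two}) and using Eq.~(\ref{eq:m1}), we get
\[
 r(L)\leq2+C\int_0^1\min\{1,20\eta^2/t^2\}\,dt\leq2+C\eta .\qedhere
\]
\end{proof}

\subsection{Negative values of the multiplier}

Under the density (\ref{eq:p3}), the variable $\zeta$ may be very negative, and then Eq.~(\ref{eq:ratio}) is of no use. To control this region, we use Eq.~(\ref{eq:shift}) to write
\begin{equation}\label{eq:factor}
\begin{split}
 p(v,\zeta,\ell)&=\tfrac12\,r(L_v)\,\nu(v,\zeta)\,e^{-\zeta\ell}\,\pi_{L_v}(\ell),\\
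 \nu(v,\zeta)&=\gamma((L+\zeta)v)\,e^{\chi\zeta-\zeta^2/2}\det L_v .
\end{split}
\end{equation}
Here $1\leq r(L_v)\leq C$, and
\begin{equation}\label{eq:nu}
 \nu(v,\zeta)=p_0(v,\zeta)\,e^{-\Psi_{L_v}(\zeta)}\qquad\text{for }\zeta>-L_1 .
\end{equation}
We also introduce the standardized components
\begin{equation}\label{eq:ghat}
 \hat g_i=\begin{cases}(L_i+\zeta)\,v_i&(\zeta\geq0),\\ [(L_i+\zeta)^2+\zeta^2/2]^{1/2}\,v_i&(\zeta<0).\end{cases}
\end{equation}
For a Borel function $f\geq0$ on $\mathbb R$, put $\|f\|=\E f(g_1)+\sup_t|t|\gamma(t)f(t)$.

\begin{lemma}\label{lem:tail}
Under the density (\ref{eq:p3}), for all $K,T\geq0$, all $i$ and all $f\geq0$,
\begin{gather}
 \Pb(\ell>K\sigma)\leq Ce^{-cK},\label{eq:ltail}\\
 \E\big[f(\hat g_i);\ \ell\leq K\sigma,\ T\leq-\sigma\zeta\leq T+1\big]
 \leq C\|f\|(1+T)^3\exp\left[K(1+T)-\frac{T^3}{9(1+T)}\right].\label{eq:shell}
\end{gather}
\end{lemma}

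\begin{proof}
Lemma~\ref{lem:mult} gives $\Pb(0\leq\sigma\zeta^+\leq C)\geq c$. Integrate Eq.~(\ref{eq:factor}) over $0\leq\sigma\zeta\leq C$ and $|\ell|\leq C\sigma$. By Eqs.~(\ref{eq:Psi}) and (\ref{eq:nu}) and Lemma~\ref{lem:r}(i), we obtain $\Pb(|\ell|\leq C\sigma)\geq c$. The set of pairs $(G,t)$ with $L+G+\chi\geq t$ is convex, so $\Pb(\ell\geq t)$ is log-concave by Pr\'ekopa's theorem. Now (LC) gives Eq.~(\ref{eq:ltail}).

In the region of Eq.~(\ref{eq:shell}) we have $e^{-\zeta\ell}\leq e^{K(1+T)}$. Insert this in Eq.~(\ref{eq:factor}) and integrate out $\ell$. What remains is the integral of $f(\hat g_i)\,\nu$ over $T\leq-\sigma\zeta\leq T+1$. It involves no random matrix and is bounded in the Appendix, Eq.~(\ref{eq:app}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
We may assume that $\eta$ is smaller than a universal constant. The distance $\tv(\bx,\by^+)$ is at most the distance between $(v,\zeta)$ and $(v^+,\zeta^+)$, which is the integral of the positive part of the difference of their densities. By Eq.~(\ref{eq:ratio}),
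\[
 \tv(\bx,\by^+)\leq\E\Big[\big(\tfrac12r(L+\zeta^+)-1\big)_+;\ \sigma\zeta^+\geq-c_0\Big]+\Pb(\sigma\zeta<-c_0).
\]
By monotonicity, Lemma~\ref{lem:r} and Eq.~(\ref{eq:m3}), the first term is at most
\[
 C\eta+C\int_0^{c_0}e^{-t^2/(16\eta^2)}\,dt\leq C\eta .
\]
For the second term, take $K=\eta^{-1/4}$ and split the event into three parts.

First, $\Pb(\ell>K\sigma)\leq C\eta$ by Eq.~(\ref{eq:ltail}).

Second, suppose that $\ell\leq K\sigma$ and $c_0<-\sigma\zeta\leq\eta^{-1/2}$. Then $b_1|\zeta|\leq\eta^{3/2}\leq1/2$. By Eqs.~(\ref{eq:Psi}), (\ref{eq:factor}), (\ref{eq:nu}) and (\ref{eq:m3}), this part has probability at most
\[
 Ce^{4\eta^{-3/2}}\,\Pb(\sigma\zeta^+<-c_0)\leq C\exp\left[4\eta^{-3/2}-\frac{c_0^2}{16\eta^2}\right]\leq C\eta .
\]

Third, suppose that $\ell\leq K\sigma$ and $-\sigma\zeta>\eta^{-1/2}$. Sum Eq.~(\ref{eq:shell}) with $f=1$ over $T=\eta^{-1/2}+k$, $k=0,1,\dots$. For small $\eta$ each exponent is at most $-T^2/36$, so the sum is at most $C\eta$.
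\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
For $\zeta\geq0$ we have $p(v,\zeta)\leq Cp_0(v,\zeta)$ by Eq.~(\ref{eq:ratio}). Choose first $K$, using Eq.~(\ref{eq:ltail}), and then $T$, using Eqs.~(\ref{eq:m2}) and (\ref{eq:shell}), so that the event
\[
 \mathcal G=\{\ell\leq K\sigma,\ \sigma|\zeta|\leq T\}
\]
has probability at least $1-\delta/2$. Both constants depend only on $\delta$. On $\mathcal G$ we have $b_i|\zeta|\leq T$. Hence $|x_i|/\sqrt{q_i}=L_i|v_i|$ and $|\hat g_i|$ agree up to a factor bounded above and below in terms of $T$.

Since $(L_i+\zeta^+)v_i^+=g_i$, the bound $p\leq Cp_0$ for $\zeta\geq0$ and Eq.~(\ref{eq:shell}) for $\zeta<0$ give
\[
 \E[f(\hat g_i);\mathcal G]\leq C_\delta\|f\| .
\]
Let $\omega_i$ be proportional to $w_iq_i^{\beta/2}$, with $\sum_i\omega_i=1$. It suffices to bound $\sum_i\omega_i|\hat g_i|^\beta$ from both sides. The upper bound follows from the choice $f(t)=|t|^\beta$ and Markov's inequality. For the lower bound take $f(t)=\mathbf 1\{|t|\leq\epsilon\}$, which has $\|f\|\leq2\epsilon$. Markov's inequality gives
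\[
 \Pb\Big(\mathcal G,\ \sum_i\omega_i\mathbf 1\{|\hat g_i|\leq\epsilon\}>\tfrac12\Big)\leq4C_\delta\epsilon .
\]
On the rest of $\mathcal G$ we have $\sum_i\omega_i|\hat g_i|^\beta\geq\epsilon^\beta/2$. Choosing $\epsilon$ small in terms of $\delta$ completes the proof.
\end{proof}

\section{Results}\label{sec:results}

We now let $N\to\infty$. The symbols $O_P$ and $o_P$ refer to bounds in probability, and $X\asymp_Pa$ means that both $X/a$ and $a/X$ are tight. Implied constants may depend on the fixed parameters of the distribution.

Suppose that $\cN\to\infty$. By Theorem~\ref{thm:tv}, we can couple $\bx$ and $\by^+$ so that they are equal with probability tending to one. Eqs.~(\ref{eq:m1}) and (\ref{eq:m3}) give $\sigma\zeta^+=O_P(\eta)$, and hence $b_1\zeta^+=O_P(\eta^3)$. Thus, with probability tending to one and simultaneously for all $i$,
\begin{equation}\label{eq:coupling}
 x_i=\frac{\sqrt{q_i}\,g_i}{1+\sqrt{q_i}\,(\mu^+-\mu_*)},\qquad \sqrt{q_1}\,(\mu^+-\mu_*)=O_P(\cN^{-1/2}).
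\end{equation}
In particular,
\begin{equation}\label{eq:PR}
 \pr^{-1}=\frac{1+o_P(1)}N\sum_iq_i^2g_i^4 .
\end{equation}
If the multiplicity $m$ of the lowest level diverges, then $q_1^2/\sum_iq_i^2\leq1/m\to0$, and Chebyshev's inequality allows us to replace $g_i^4$ by $3$. This proves the formula for $\pr$ that Ref.~\cite{ikeda} obtained from the Gaussian assumption.

\subsection{Single delta peak}

If all $h_i$ are equal, there is no metastable state and $\by^+=\sqrt N\,\bm g/|\bm g|$. This vector is uniform on the sphere, as is $\bx$. The distance in Theorem~\ref{thm:tv} is then zero.

\subsection{Binary distribution}

Let $h_i=0$ for $i\leq m$ and $h_i=\Delta>0$ for $i>m$, and write $q(0)>q(\Delta)$ for the two values of $q_i$. This example separates Eq.~(\ref{eq:answer}) from the two Gaussian ensembles mentioned in the Introduction. With $a=m/N$, put
\[
 V(\theta)=2a\,q(0)^2(1-\theta)^2+2(1-a)\,q(\Delta)^2\theta^2,\qquad
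 \theta_j=\frac{a\,q(0)^{j/2}}{a\,q(0)^{j/2}+(1-a)\,q(\Delta)^{j/2}} .
\]

\begin{corollary}
For fixed $a\in(0,1)$ and $\Delta>0$, the variable $N^{-1/2}\sum_{i\leq m}(x_i^2-q(0))$ converges in law to a centered Gaussian of variance $V(\theta_3)$.
\end{corollary}

\begin{proof}
Put $f_i=\mathbf 1\{i\leq m\}-\theta_3$. Since $\sum_i(x_i^2-q_i)=0$, the sum in question equals $\sum_if_i(x_i^2-q_i)$. By Eq.~(\ref{eq:coupling}), this is
\[
 \sum_if_iq_i(g_i^2-1)-2(\mu^+-\mu_*)\sum_if_iq_i^{3/2}g_i^2+O_P(1).
\]
We have $\sum_if_iq_i^{3/2}=0$ and $\mu^+-\mu_*=O_P(N^{-1/2})$, so the middle term is also $O_P(1)$. The central limit theorem applies to the first term.
\end{proof}

For the vector $(\sqrt{q_i}\,g_i)$ rescaled to norm $\sqrt N$, the same expansion gives the variance $V(\theta_2)$. For this vector conditioned on its norm, Laplace's method applied to the two gamma-distributed block sums gives $V(\theta_4)$. The quadratic $V$ is minimal at $\theta_4$, and $\theta_2<\theta_3<\theta_4$. Hence
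\[
 V(\theta_2)>V(\theta_3)>V(\theta_4),
\]
and neither ensemble approaches $\bx$ in total variation.

The opposite case $m=1$ is a rank-one perturbation. For $\Delta<1$, Eq.~(\ref{eq:replica}) gives $\mu_*\geq1-\Delta$, so $\cN\geq N(1-\Delta)^3$. For $\Delta>1$ we have $\rho_N\geq1-\Delta^{-2}$. Theorems~\ref{thm:exact} and \ref{thm:tv} therefore determine the law of $\bx$ whenever $N^{1/3}|\Delta-1|\to\infty$. This is precisely the complement of the critical window studied in Refs.~\cite{baowang,bwz}.

\subsection{Continuous distribution: condensation and its onset}

Fix $n>1$ and put $\alpha=1/(n+1)$. Following Ref.~\cite{ikeda}, we take the $M$ levels
\[
 \epsilon_k=\Delta\,(k/M)^{\alpha},\qquad k=0,\dots,M-1,
\]
each repeated $m=N/M$ times. As $M\to\infty$ they approach a density proportional to $h^n$ on $[0,\Delta]$. The condensation threshold is $\Delta_c=(1-2\alpha)^{-1/2}=\sqrt{(n+1)/(n-1)}$. Unlike the replica calculation, ours does not require $m\to\infty$. Define
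\[
 S_j=\frac1M\sum_{k=1}^{M-1}\epsilon_k^{-j},\qquad I_j=\frac{\Delta^{-j}}{1-j\alpha}\quad(j<n+1).
\]
Then $S_j\to I_j$ for $j<n+1$. More precisely, in terms of the Riemann zeta function $\zeta_{\rm R}$,
\begin{equation}\label{eq:S2}
 S_2=\frac{\Delta_c^2}{\Delta^2}+\frac{\zeta_{\rm R}(2\alpha)+o(1)}{\Delta^2}\,M^{2\alpha-1},\qquad\zeta_{\rm R}(2\alpha)<0 .
\end{equation}

We begin with the transition point. For $n>3$, the replica calculation finds that $\pr$ has a positive limit as $\Delta\uparrow\Delta_c$ and then jumps to zero~\cite{ikeda}. At finite $M$, the jump turns out to be complete before $\Delta_c$ is reached.

\begin{corollary}\label{cor:crit}
Let $M\to\infty$.

(i) At $\Delta=\Delta_c$, for an arbitrary sequence of multiplicities $m\geq1$,
\begin{equation}
 \pr\asymp_P\begin{cases}M^{-(3-n)/(n+1)}&(1<n<2),\\ M^{-1/3}(\log M)^{-4/3}&(n=2),\\ M^{-1/3}&(n>2).\end{cases}
\end{equation}

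(ii) Let $n>3$ and $\Delta=\Delta_c(1-sM^{-1/4})$, with $s>0$ and $m$ fixed. Then, in law,
\begin{equation}
 \pr^{-1}\longrightarrow3I_4+\left(\frac{I_3}s\right)^4\frac1m\sum_{i=1}^mg_i^4,
\end{equation}
where $I_3$ and $I_4$ are evaluated at $\Delta_c$. If $m\to\infty$, the same holds with the last average replaced by $3$.
\end{corollary}

\begin{proof}
Eq.~(\ref{eq:replica}) reads
\begin{equation}\label{eq:mu}
 \frac1{M\mu_*^2}=1-S_2+R(\mu_*),\qquad R(\mu)=\frac1M\sum_{k\geq1}\left[\frac1{\epsilon_k^2}-\frac1{(\epsilon_k+\mu)^2}\right].
\end{equation}

(i) By Eq.~(\ref{eq:S2}), $1-S_2\asymp M^{2\alpha-1}$. Since $R(\mu_*)\geq0$, we get $\mu_*=O(\epsilon_1)$, and hence $R(\mu_*)\asymp\mu_*S_3$. Eq.~(\ref{eq:mu}) becomes $1\asymp\mu_*^2M^{2\alpha}+\mu_*^3MS_3$. As $MS_3\geq\epsilon_1^{-3}\asymp M^{3\alpha}$, this forces $\mu_*\asymp(MS_3)^{-1/3}$. Next,
\[
 \frac1{M\mu_*^4}\leq\frac1N\sum_iq_i^2\leq\frac1{M\mu_*^4}+S_4,\qquad MS_4\leq(MS_3)^{4/3}.
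\]
Theorem~\ref{thm:size} with $\beta=4$ therefore gives $\pr\asymp_PM(MS_3)^{-4/3}$. In the three cases, $MS_3$ is of order $M^{3\alpha}$, $M\log M$ and $M$, respectively.

(ii) Now $\alpha<1/4$. For $\mu=tM^{-1/4}$ with $t>0$ fixed, we have $\mu=o(\epsilon_1)$, and so
\[
 1-S_2+R(\mu)-\frac1{M\mu^2}=2\,(tI_3-s+o(1))\,M^{-1/4}.
\]
The left side increases with $\mu$, so $M^{1/4}\mu_*\to s/I_3$. By Eq.~(\ref{eq:Nlower}), $\cN\to\infty$, and Eq.~(\ref{eq:PR}) applies. The lowest level contributes $(M\mu_*^4)^{-1}m^{-1}\sum_{i\leq m}g_i^4$. The other weights $q_i^2/N$ have a sum tending to $I_4$, and each is $O(M^{4\alpha-1})=o(1)$. Their contribution thus tends to $3I_4$ in probability.
\end{proof}

In the window of part (ii), the lowest level holds only a fraction of order $M^{-1/2}$ of the norm, yet it changes $\pr$ by a finite amount. For fixed $m$, the participation ratio there is not self-averaging.

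We finally turn to the condensed phase with non-degenerate levels.

\begin{corollary}\label{cor:cond}
Let $M=N$, fix $\Delta>\Delta_c$, and put $\rho=1-\Delta_c^2/\Delta^2$. There is $c_{n,\Delta}>0$ such that, for large $N$,
\[
 \tv(\bx,\by)\leq\exp\big[-c_{n,\Delta}N^{(n-1)/(n+1)}\big].
\]
For $n>3$, the variable $\sqrt N(x_1^2/N-\rho)$ converges in law to a centered Gaussian of variance $2I_4+4I_3^2/\rho$. For $1<n<3$, in law,
\begin{equation}\label{eq:anomalous}
 N^{\frac{n-1}{n+1}}\left(\frac{x_1^2}N-\rho\right)\longrightarrow
 -\frac1{\Delta^2}\left[\zeta_{\rm R}(2\alpha)+\sum_{k=1}^\infty\frac{g_k^2-1}{k^{2\alpha}}\right].
\end{equation}
\end{corollary}

\begin{proof}
We have $\rho_N=1-S_2\to\rho$ and $h_2-h_1=\Delta N^{-\alpha}$, so the first assertion follows from Eq.~(\ref{eq:exp}). We may therefore work with $\by$ and its multiplier $\mu$.

Since $N^{-1/2}=o(h_2)$, we have $\Sigma(t/\sqrt N)=g_1^2/t^2+1-\rho+o_P(1)$, uniformly for bounded $t\neq0$. Thus $\sqrt N\mu^\pm=\pm|g_1|/\sqrt\rho+o_P(1)$. The fair coin turns this into
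\[
 \sqrt N\mu=\xi/\sqrt\rho+o_P(1),
\]
where $\xi$ is a standard Gaussian independent of $g_2,\dots,g_N$. Expanding the spherical constraint in $\mu/h_i$ gives
\begin{equation}\label{eq:expand}
 \frac{y_1^2}N=1-S_2-\frac1N\sum_{i\geq2}\frac{g_i^2-1}{h_i^2}+(2+o_P(1))\,\frac\mu N\sum_{i\geq2}\frac{g_i^2}{h_i^3}.
\end{equation}

For $n>3$, Eq.~(\ref{eq:S2}) gives $1-S_2=\rho+o(N^{-1/2})$. After multiplication by $\sqrt N$, the term containing the first sum is asymptotically Gaussian of variance $2I_4$; Lindeberg's condition holds because $h_2^{-4}/N\to0$. The last term contributes the independent variable $2I_3\xi/\sqrt\rho$.

For $1<n<3$, we have $1/4<\alpha<1/2$. The last term of Eq.~(\ref{eq:expand}) is $O_P(N^{-1/2}S_3)$. This is $o_P(N^{2\alpha-1})$, since $S_3=O(\log N+N^{3\alpha-1})$. The remaining terms give Eq.~(\ref{eq:anomalous}) by Eq.~(\ref{eq:S2}). The series converges in $L^2$ because $4\alpha>1$.
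\end{proof}

The proof shows that the metastable state cannot be omitted. For $\by^+$ alone, $\xi$ is replaced by $|\xi|$, and for $n>3$ the limit law acquires a positive mean. Hence $\tv(\bx,\by^+)$ does not tend to zero in this case. The non-Gaussian limit (\ref{eq:anomalous}) parallels the condensate fluctuations of the ideal Bose gas~\cite{cd}, with squared Gaussians in place of exponential variables.

\section{Summary and discussions}\label{sec:summary}

We compared the lowest eigenvector of a deformed GOE matrix with the local minima of a random-field model. For large effective degeneracy $\cN$, the whole eigenvector is close in total variation to the ground state of that model. For a single condensed site with $N\rho_N^3(h_2-h_1)^2$ large, it is close to a fair mixture of the ground state and the metastable state. In both regimes, questions about the eigenvector reduce to questions about $N$ independent Gaussians and one scalar equation. For all $h$, the replica profile gives the correct size of the components in probability.

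The following points are not settled here.
\begin{itemize}
\item We have not identified the full law when $\cN$ stays bounded and the metastable state is absent with non-vanishing probability. This case includes critical windows with bounded multiplicity, and condensates shared by a fixed number $m\geq2$ of sites. There Theorem~\ref{thm:exact} describes at least half of the law, and Theorem~\ref{thm:size} gives its scales.

\item We do not know whether the exponent $1/6$ in Theorem~\ref{thm:tv} is optimal.

\item The proofs rely on real Gaussian entries. For complex Hermitian matrices the Kac--Rice formula contains a squared determinant, and Lemma~\ref{lem:mono} does not carry over as it stands. It would also be useful to find a counterpart of Eq.~(\ref{eq:dom}) for the deformed Wishart matrices proposed in Ref.~\cite{ikeda}.
\end{itemize}

\appendix
\section{A Gaussian integral over the sphere}

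We prove the estimate used in Lemma~\ref{lem:tail}. For $T\geq0$ and $f\geq0$ with $\|f\|<\infty$,
\begin{equation}\label{eq:app}
 \int_{T/\sigma}^{(T+1)/\sigma}\!\int_\Sp f(\hat g_i)\,\nu(v,-s)\,dv\,ds
 \leq\|f\|\,\big[1+3(1+T)^3\big]\exp\left[-\frac{T^3}{9(1+T)}\right].
\end{equation}

Let $D(t)=(1-t)^2+t^2/2$, so that $1/3\leq D(t)\leq\frac32(1+t)^2$ for $t\geq0$. Put
\[
 \tau_j(s)=\frac1{(L_j-s)^2+s^2/2}=\frac{b_j^2}{D(sb_j)},
\]
and let $\varphi_s$ be the density on $\mathbb R^N$ of independent centered Gaussians of variances $\tau_j(s)$. At $\zeta=-s$ we have $\hat g_j=v_j/\sqrt{\tau_j(s)}$. Using $|v|=1$, Eq.~(\ref{eq:cramer}) and $\sum_jb_j^2=1$, we find
\[
 \nu(v,-s)=\exp\Big[-\sum_j\Omega(sb_j)\Big]\,\varphi_s(v)\sum_jb_jv_j^2,\qquad
 \Omega(t)=t+\frac{t^2}4+\frac12\log D(t).
\]
Here $\Omega(0)=0$ and
\[
 \Omega'(t)=\frac{2t^2+3t^3}{4D(t)}\geq\frac{t^2}{3(1+t)} .
\]
Thus $\Omega(t)\geq t^3/[9(1+t)]$, and $\sum_j\Omega(sb_j)\geq(\sigma s)^3/[9(1+\sigma s)]$. This accounts for the exponential in Eq.~(\ref{eq:app}). It remains to show that, for all $s_1>0$,
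\begin{equation}\label{eq:mass}
 \int_0^{s_1}\!\int_\Sp f(\hat g_i)\,\varphi_s(v)\sum_jb_jv_j^2\,dv\,ds\leq\|f\|\,(1+3\sigma^3s_1^3).
\end{equation}

Let $\kappa_j=\frac12\partial_s\log\tau_j$. With $t=sb_j$,
\[
 \kappa_j=b_j\left[1+\frac{t-3t^2}{2D(t)}\right]\geq b_j-\frac92s^2b_j^3 .
\]
We may therefore replace $b_j$ in Eq.~(\ref{eq:mass}) by $\kappa_j+\frac92s^2b_j^3$ and treat the two terms separately.

The map $(v,s)\mapsto\hat g$ has Jacobian $|\sum_j\kappa_jv_j^2|\prod_j\tau_j^{-1/2}$. The preimages of a vector $g$ correspond to the roots $s\in(0,s_1)$ of
\[
 Q_g(s)\equiv\sum_j\tau_j(s)g_j^2=1,
\]
and at such a root $Q_g'=2\sum_j\kappa_jv_j^2$. There are at most $2N$ roots, so the integrals below converge absolutely. By Sard's theorem the roots are simple for almost every $g$, and the signs of $Q_g'$ at consecutive roots then alternate. The area formula gives
\[
 \int_0^{s_1}\!\int_\Sp f(\hat g_i)\,\varphi_s(v)\sum_j\kappa_jv_j^2\,dv\,ds
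 =\E\Big[f(g_i)\sum_{\rm roots}\operatorname{sgn}Q_g'\Big]\leq\E f(g_i)\leq\|f\| .
\]

For the second term, fix $s$ and $j$. Parametrize each of the hemispheres $\pm v_j>0$ by the other coordinates, so that $dv=|v_j|^{-1}\prod_{k\neq j}dv_k$. Then $\varphi_s(v)\,v_j^2\,dv$ equals $|\hat g_j|\gamma(\hat g_j)$ times the Gaussian measure of the other coordinates, restricted to the unit ball. Both for $j=i$ and for $j\neq i$, this gives
\[
 \int_\Sp f(\hat g_i)\,\varphi_s(v)\,v_j^2\,dv\leq2\|f\| .
\]
Multiplying by $\frac92s^2b_j^3$, summing over $j$ and integrating over $s$ gives $3\sigma^3s_1^3\|f\|$. This proves Eq.~(\ref{eq:mass}), and hence Eq.~(\ref{eq:app}).

\begin{thebibliography}{99}

\bibitem{ikeda} H.~Ikeda, Bose-Einstein-like condensation of deformed random matrix: A replica approach, arXiv:2208.01848.

\bibitem{franz} S.~Franz, F.~Nicoletti, G.~Parisi and F.~Ricci-Tersenghi, Delocalization transition in low energy excitation modes of vector spin glasses, \textit{SciPost Phys.} \textbf{12} (2022) 016.

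\bibitem{leeschnelli} J.~O.~Lee and K.~Schnelli, Extremal eigenvalues and eigenvectors of deformed Wigner matrices, \textit{Probab. Theory Relat. Fields} \textbf{164} (2016) 165, arXiv:1310.7057.

\bibitem{cdm} M.~Capitaine and C.~Donati-Martin, Non universality of fluctuations of outlier eigenvectors for block diagonal deformations of Wigner matrices, arXiv:1807.07773.

\bibitem{baowang} Z.~Bao and D.~Wang, Eigenvector distribution in the critical regime of BBP transition, \textit{Probab. Theory Relat. Fields} \textbf{182} (2022) 399.

\bibitem{bwz} Z.~Bao, D.~Wang and Y.~Zhu, Eigenvector distribution of random matrices under critical finite-rank deformations, arXiv:2605.30779.

\bibitem{benigni} L.~Benigni, Eigenvectors distribution and quantum unique ergodicity for deformed Wigner matrices, arXiv:1711.07103.

\bibitem{marcinekyau} J.~Marcinek and H.-T.~Yau, High dimensional normality of noisy eigenvectors, arXiv:2005.08425.

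\bibitem{gordon} Y.~Gordon, Some inequalities for Gaussian processes and applications, \textit{Israel J. Math.} \textbf{50} (1985) 265.

\bibitem{toh} C.~Thrampoulidis, S.~Oymak and B.~Hassibi, Regularized linear regression: A precise analysis of the estimation error, \textit{Proc. 28th Conference on Learning Theory} (2015).

\bibitem{fld} Y.~V.~Fyodorov and P.~Le~Doussal, Topology trivialization and large deviations for the minimum in the simplest random optimization, \textit{J. Stat. Phys.} \textbf{154} (2014) 466.

\bibitem{osman} M.~Osman, Precise delocalisation and Gumbel laws for eigenvectors of Wigner matrices, arXiv:2609.11630.

\bibitem{adlertaylor} R.~J.~Adler and J.~E.~Taylor, \textit{Random Fields and Geometry} (Springer, 2007).

\bibitem{martinez} J.~M.~Mart\'inez, Local minimizers of quadratic functions on Euclidean balls and spheres, \textit{SIAM J. Optim.} \textbf{4} (1994) 159.

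\bibitem{aw} J.-M.~Aza\"is and M.~Wschebor, \textit{Level Sets and Extrema of Random Processes and Fields} (Wiley, 2009).

\bibitem{prekopa} A.~Pr\'ekopa, On logarithmic concave measures and functions, \textit{Acta Sci. Math. (Szeged)} \textbf{34} (1973) 335.

\bibitem{lm} B.~Laurent and P.~Massart, Adaptive estimation of a quadratic functional by model selection, \textit{Ann. Statist.} \textbf{28} (2000) 1302.

\bibitem{cd} S.~Chatterjee and P.~Diaconis, Fluctuations of the Bose--Einstein condensate, \textit{J. Phys. A: Math. Theor.} \textbf{47} (2014) 085201.

\end{thebibliography}

\end{document}
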